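# Categorize twice and randomize: sharp limits to violations of IIA under random utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak category (Sudano, 2024) is a set of items whose relative choice probabilities do not depend on outside items. If every pair is a weak category, choice follows Luce's model. We determine how far this hypothesis can be relaxed for positive choices generated by random utility. When the pairs assumed to be weak categories form a connected graph, we find the exact range of every choice probability given the grand-set shares, and we construct populations attaining both ends. We then consider $n$ items that fill a table with at least two rows and two columns, all of them weak categories. If the shares differ by at most a fixed factor $\rho$, the largest possible relative shortfall from Luce's probabilities has order $n^{-1/\rho}$. For square tables with equal shares it equals $(16\zeta(3)-17+o(1))/n$. If random utility or one of the two partitions is dropped, the shortfall need not vanish.

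## Introduction

The same options can often be classified in more than one way. Laptops, for instance, can be grouped by brand or by screen size, and neither grouping refines the other. This work asks how much freedom is left to choice behavior when it respects both.

We use the model of *stochastic choice with weak categorization* (SCWC) of Sudano (2024). Its only requirement is that the odds between items of one class do not react to items outside that class. Sudano notes that a choice can be SCWC with respect to several partitions. She also notes that the model collapses to Luce's Independence of Irrelevant Alternatives (IIA) when every pair is a weak category. One partition thus allows large violations of IIA, while all pairs allow none. We study the cases in between for random utility models (RUM).

To illustrate, suppose there is one laptop for each brand and size, and that both classifications satisfy Sudano's requirement. By itself, this leaves unrestricted the binary choice between two laptops that differ in both respects. Now suppose also that the data come from a population of utility maximizers. With $m$ brands, $m$ sizes and equal shares in the full market, the attainable probabilities in that binary choice form exactly the interval with endpoints

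$$\frac12\ \pm\ \frac{8\zeta(3)-17/2+o(1)}{m^2},\qquad \zeta(3)=\sum_{j\ge1}j^{-3}.$$

So a second classification removes almost all violations of IIA, and an explicit population produces the largest one that survives.

This follows from a general result. Assume that the edges of a connected graph are weak categories. We show that the compatible RUM choices are those obtained by repeatedly selecting a connected cluster of the remaining items and drawing from it by Luce's rule (Theorem 1). This gives the exact range of each choice probability. The largest relative shortfall from Luce's model on a menu equals the probability that random deletion of other items disconnects that menu (Theorem 2). For a table of $n$ items whose shares differ by at most a fixed factor $\rho$, the worst case has order $n^{-1/\rho}$, whatever the shape of the table (Theorem 3). For square tables with equal shares we find the constant (Theorem 4).

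**Relationship with the literature.** The closest results are Theorem 5 of Sudano (2024) and its more general version in Carpentiere and Doignon (2025). They show that a two-step choice is RUM if and only if its components are. There, classes are disjoint, and the probability of a class does not depend on which of its items are available. Theorem 1 is a counterpart for overlapping weak categories of size two, and it needs neither condition. Its proof uses the flows of Falmagne (1978) and Fiorini (2004). We know of no earlier result that determines how closely IIA on a connected graph of pairs, together with random utility, forces IIA on the other pairs.

Section 1 sets up the model. Section 2 gives the representation and Section 3 the exact bounds. Section 4 applies them to crossing partitions, and Section 5 allows several items per cell. Section 6 discusses related work. Counterexamples and proofs are in the Appendix.

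## 1. Stochastic choice with crossing categorization

Let $X$ be a set of $n\ge3$ items. A *menu* is a nonempty subset of $X$. A *stochastic choice* $p$ assigns to each menu $A$ a probability distribution $p(\cdot,A)$ on $A$. It is *positive* if $p(a,A)>0$ whenever $a\in A$. We write $p(T,A)=\sum_{a\in T}p(a,A)$ and abbreviate $\{a,b\}$ to $ab$.

The choice $p$ is *RUM* if there is a distribution on rankings of $X$ under which $p(a,A)$ is the probability that $a$ is the best item in $A$. Every RUM is *regular*, meaning that $p(a,A)\ge p(a,B)$ for $a\in A\subseteq B$.

**Definition 1** (Sudano, 2024). A menu $W$ is a **weak category** for a positive $p$ if it satisfies *c-Independence*:

$$\frac{p(a,S)}{p(b,S)}=\frac{p(a,S\cup E)}{p(b,S\cup E)}\qquad\text{for all }a,b\in S\subseteq W,\ E\subseteq X\setminus W.$$

A positive choice is SCWC with respect to a partition exactly when all its classes are weak categories. A pair $ab$ is a weak category exactly when $p(a,A)/p(b,A)$ is the same in all menus containing it.

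**Definition 2.** Let $X=\{1,\dots,r\}\times\{1,\dots,c\}$ with $r,c\ge2$, so that $n=rc$. A positive stochastic choice on $X$ is **cross-categorized** if it is SCWC with respect to both the partition into rows and the partition into columns.

A single partition allows arbitrary context effects within a class. The second partition rules them out.

**Proposition 1.** *A positive stochastic choice is cross-categorized if and only if every pair in a common row or column is a weak category.*

We measure the remaining violations of IIA against the only Luce rule that agrees with $p$ on $X$. For positive weights $u$ on $X$, write $u(A)=\sum_{x\in A}u(x)$ and $\ell_u(a,A)=u(a)/u(A)$.

**Definition 3.** The **shares** of a positive $p$ are $u=p(\cdot,X)$. Its **Luce gap** is

$$\lambda(p)=\max_{A}\ \max_{a\in A}\left(1-\frac{p(a,A)}{\ell_u(a,A)}\right).$$

Equivalently, $\lambda(p)$ is the least $\lambda\geq 0$ such that $p=(1-\lambda)\ell_u+\lambda p'$ for some stochastic choice $p'$. Hence $|p(T,A)-\ell_u(T,A)|\le\lambda(p)$ for all $T\subseteq A$, and $\lambda(p)=0$ if and only if IIA holds.

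A cross-categorized choice with equal shares can have a gap arbitrarily close to one. On large tables, so can a RUM with equal shares whose rows are weak categories (Appendix A). Our bounds come from combining the two assumptions.

## 2. A representation

Fix a connected graph $G$ on $X$ and positive weights $u$. Let $\mathcal R(G,u)$ be the set of positive RUM choices whose shares are proportional to $u$ and for which every edge of $G$ is a weak category. By Proposition 1, cross-categorization is the case where $G$ joins the items that share a row or a column.

The **clusters** of a menu $B$ are the connected components of the subgraph of $G$ induced by $B$.

**Definition 4.** A **selection rule** $\omega$ assigns to each menu $B$ a probability distribution $\omega_B$ on its clusters. It generates a random ranking, from best to worst, as follows. Start with $B=X$.

1. Select a cluster $K$ of $B$ with probability $\omega_B(K)$.
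2. Draw $a\in K$ with probability $u(a)/u(K)$.
3. Place $a$ next in the ranking, delete it from $B$, and repeat until $B$ is empty.

We denote the resulting RUM by $p_\omega$.

The agent thus categorizes and randomizes at every position of her ranking. Her classes break apart as the items that link them are removed.

**Theorem 1.** *Let $G$ be connected. A stochastic choice belongs to $\mathcal R(G,u)$ if and only if it equals $p_\omega$ for some selection rule $\omega$.*

The theorem concerns choice probabilities. Other distributions on rankings may generate the same $p$.

## 3. A characterization of attainable probabilities

The bounds are expressed through two random experiments that depend only on $G$ and $u$.

The **descent** of an item $a$ starts with $K=X$. Draw $x\in K$ with probability $u(x)/u(K)$. If $x=a$, stop. Otherwise replace $K$ by the cluster of $K\setminus\{x\}$ that contains $a$, and repeat. Let $K_a$ be the final set $K$, and let $D_a$ be the set of items drawn before $a$.

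For the second experiment, say that $A\subseteq B$ is **split** in $B$ if it meets at least two clusters of $B$. Draw items from $X$ without replacement, with probabilities proportional to $u$. The **splitting probability** $s(A)$ is the probability that $A$ is split in the set remaining just before the first item of $A$ is drawn.

**Theorem 2.** *Let $G$ be connected and let $a\in A$. Then*

$$\{p(a,A):p\in\mathcal R(G,u)\}=\big[\ \mathbb P(A\subseteq K_a),\ \ \mathbb P(A\cap D_a=\varnothing)\ \big],$$

*and the left endpoint equals $(1-s(A))\,\ell_u(a,A)$. For each $a$, one choice in $\mathcal R(G,u)$ attains the left endpoint on all menus containing $a$, and one attains the right endpoint on all of them. Consequently,*

$$\Lambda(G,u):=\max_{p\in\mathcal R(G,u)}\lambda(p)=\max_A s(A).$$

The extremal populations are explicit. To make $a$ as unlikely as possible, select its cluster only when no other cluster is left. To make it as likely as possible, always select its cluster.

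**Example 1** (*Two brands, two sizes*). Take a $2\times2$ table with equal shares, and let $a,b$ be diagonally opposite. The menu $ab$ is split exactly when both other items are drawn first, so $s(ab)=1/6$. Applying Theorem 2 to $a$ and to $b$ shows that $p(a,ab)$ ranges over $[5/12,\,7/12]$.

Theorem 2 shows how far the hypothesis that all pairs are weak categories can be weakened.

**Corollary 1.** *Let $G$ be connected.*

1. *For any $u$, we have $\Lambda(G,u)=0$ if and only if $G$ is complete.*
2. *Let $u$ be constant and $1\le d\le n-2$. If some item has at most $d$ neighbors, then*
$$\Lambda(G,u)\ge\frac{2}{(d+1)(d+2)}.$$
*Equality holds when $d$ items are adjacent to all other items and there are no further edges.*

No pair can be dropped if exact IIA is wanted, even under random utility. Approximate IIA requires far less. With equal shares and $0<\varepsilon<1$, the fewest edges of a connected graph that guarantee a gap of at most $\varepsilon$ is of order $n\min\{n,\varepsilon^{-1/2}\}$.

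## 4. A sharp rate for crossing categories

We now return to the $r\times c$ table. Say that the shares are **$\rho$-balanced** if the largest is at most $\rho$ times the smallest.

**Theorem 3.** *For each $\rho\ge1$ there is a constant $C_\rho$ such that the following hold for all $r,c\ge2$.*

1. *Every cross-categorized RUM with $\rho$-balanced shares has $\lambda(p)\le C_\rho\,n^{-1/\rho}$.*
2. *Some cross-categorized RUM with $\rho$-balanced shares has $\lambda(p)\ge\frac1{18}\,n^{-1/\rho}$.*

The rate depends on the table only through the number of items. Two brands with many sizes are, up to constants, as restrictive as a square table. Part 2 also shows that some balance is necessary: if $\rho$ grows like $\log n$, the gap need not vanish.

**Theorem 4.** *Let $r=c=m$ and $n=m^2$. As $m\to\infty$, the largest Luce gap of a cross-categorized RUM with equal shares is*

$$\frac{16\zeta(3)-17+o(1)}{n},\qquad 16\zeta(3)-17=2.2329\ldots$$

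*For large $m$, it is attained on a binary menu whose items share neither a row nor a column.*

To see why the rate is $1/n$, view each item as an edge between its row and its column. As items are deleted at random, two given items tend to stay connected until only about $\sqrt n$ items remain. The selection rule can affect their comparison only if both survive that long, which has probability of order $1/n$.

## 5. A generalization

Suppose now that two partitions of $X$ have $r\ge2$ and $c\ge2$ classes, and that every class of the first meets every class of the second. Call the $rc$ intersections **cells**. A cell may contain many items, and context effects within it are allowed. Removing whole cells still has almost the effect that Luce's model predicts.

**Corollary 2.** *Let $p$ be RUM and SCWC with respect to both partitions. Let $B$ be a menu that meets every cell $Y$, and suppose that the probabilities $p(B\cap Y,B)$ differ by a factor of at most $\rho$. If the menu $A$ is obtained from $B$ by deleting whole cells, then*

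$$p(a,A)\ \ge\ \big(1-C_\rho\,(rc)^{-1/\rho}\big)\,\frac{p(a,B)}{p(A,B)}\qquad\text{for all }a\in A.$$

When cells are many and balanced, the demand for withdrawn cells is therefore redistributed almost proportionally. Sharing a brand or a size with a withdrawn cell brings almost no advantage in total variation.

## 6. Related literature

### 6.1 On Luce's IIA

Luce (1959) imposes IIA on all pairs. Kovach and Tserenjigmid (2022) call two items categorically similar when IIA holds for them, which is to say that they form a weak category. Their axiom makes this relation transitive, so its graph is a union of disjoint cliques. Such a graph is connected only in Luce's case. We treat all connected graphs.

They also show that unrestricted cross-nested logit has no testable implications. That model does not impose c-Independence on its overlapping nests. Theorem 3 shows how restrictive crossing nests become when c-Independence and random utility are imposed.

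Proposition 1 is in the spirit of Gorman (1968), where overlapping separable groups force additivity. The Luce gap follows the idea of Apesteguia and Ballester (2021) of separating data into a model and a residual, with the model's parameters fixed here by the grand set.

### 6.2 On Random Utility models

The quantities $q(a,B)$ in the proof of Theorem 1 are the polynomials of Block and Marschak (1960). Recovering a random ranking from them is due to Falmagne (1978), and reading them as a flow is due to Fiorini (2004). Kono, Saito and Sandroni (2025) use flows to study unobserved alternatives. Ragain and Ugander (2018) study local and nested forms of IIA for rankings built by repeated selection.

Our additional observation is that IIA on a graph fixes the proportions of the flow within each cluster and leaves the choice among clusters free. This is what makes the extremal problem exactly solvable.

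### 6.3 On random graphs

A descent is one branch of a random elimination tree (see Liu, 1990, for elimination trees). The estimates behind Theorem 3 use the standard devices of counting cuts, counting paths and superposing independent random graphs. Theorem 4 uses the giant component theorem in the form given by Bollobás, Janson and Riordan (2007). The constant $\zeta(3)$ arises from an integral over the evolution of a random graph, as it does for minimum spanning trees in Frieze (1985).

## Conclusions

Under random utility, a connected graph of weak categories confines each choice probability to an interval that we determine exactly. For two crossing partitions with one item per cell and balanced shares, these intervals shrink to Luce's model at a sharp rate. An analyst who finds substantial violations of IIA in a large market of this kind must give up random utility or one of the two classifications.

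All our results assume that c-Independence holds exactly. We do not determine how the bounds change when it holds only approximately.

## APPENDIX

## A. Counterexamples

**Counterexample 1** (*Random utility is needed*). In any table, take $a,b$ in different rows and columns. Let $p$ be uniform on every menu except $ab$, and set $p(a,ab)=\tau\in(0,1/2]$. Two items in a common row or column have equal probabilities in every menu containing both. So $p$ is cross-categorized with equal shares, and $\lambda(p)=1-2\tau$.

For $\tau=1/3$ the choice is regular. Regularity therefore cannot replace RUM in Theorem 3.

**Counterexample 2** (*Both partitions are needed*). Rank the rows uniformly at random, and independently rank the items within each row uniformly at random. The resulting RUM picks an available row uniformly and then an available item of that row uniformly. Rows are weak categories and shares are equal.

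Let $A$ consist of the first row and one item from each other row. An item of the first row is chosen with probability $1/(rc)$, while $|A|=r+c-1$. Hence $\lambda(p)\ge(1-1/r)(1-1/c)$.

## B. Proofs

### B.1 Crossing partitions

**Proof of Proposition 1.** If all pairs in a set are weak categories, so is the set. This gives one direction.

Conversely, let $a,b$ lie in a row $R$. Fix items $a',b'$ in one other row, in the columns of $a$ and $b$ respectively. Given a menu $A\supseteq ab$, set $M=(A\cap R)\cup\{a',b'\}$. Since $R$ is a weak category and $A\cap R=M\cap R$,

$$\frac{p(a,A)}{p(b,A)}=\frac{p(a,M)}{p(b,M)}=\frac{p(a,M)}{p(a',M)}\cdot\frac{p(a',M)}{p(b',M)}\cdot\frac{p(b',M)}{p(b,M)}.$$

The column of $a$, the row of $a'$ and the column of $b$ meet $M$ in $aa'$, $a'b'$ and $bb'$ respectively. By c-Independence, the three factors equal the odds in these binary menus. They do not depend on $A$, so $ab$ is a weak category. Pairs in a column are treated symmetrically. ∎

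### B.2 The representation

A RUM $p$ belongs to $\mathcal R(G,u)$ if and only if

$$u(b)\,p(a,A)=u(a)\,p(b,A)\qquad\text{for every edge }ab\text{ and every }A\supseteq ab.\tag{1}$$

Necessity follows by comparing $A$ with $X$. For sufficiency, (1) at $A=X$ and connectedness give $p(\cdot,X)=u/u(X)$. Regularity then gives positivity, and (1) makes each edge a weak category. In particular, $\mathcal R(G,u)$ is convex.

For a random ranking, let $B_a$ consist of $a$ and all items below it, and put $q(a,B)=\mathbb P(B_a=B)$. The associated choice satisfies

$$p(a,A)=\mathbb P(A\subseteq B_a)=\sum_{B\supseteq A}q(a,B)\qquad(a\in A).\tag{2}$$

**Proof of Theorem 1.** [$\Leftarrow$] Let $f(B)$ be the probability that the procedure reaches $B$. If $a$ lies in the cluster $K$ of $B$, then

$$q(a,B)=f(B)\,\omega_B(K)\,\frac{u(a)}{u(K)}.$$

The ends of an edge $ab\subseteq B$ lie in the same cluster, so $u(b)q(a,B)=u(a)q(b,B)$. Summing over $B\supseteq A$ gives (1).

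[$\Rightarrow$] Take a random ranking that represents $p$, and fix an edge $ab$. By (1) and (2),

$$\sum_{B\supseteq A}\big(u(b)q(a,B)-u(a)q(b,B)\big)=0\qquad\text{for all }A\supseteq ab.$$

Downward induction on $|A|$ shows that every summand is zero. Hence $q(a,B)/u(a)$ is constant on each cluster of $B$.

Let $f(B)=\sum_{a\in B}q(a,B)$. This is the probability that $B$ is the set of the $|B|$ worst items. Therefore

$$f(X)=1,\qquad f(B)=\sum_{x\notin B}q(x,B\cup\{x\})\quad\text{for every menu }B\ne X.\tag{3}$$

If $f(B)>0$, define $\omega_B(K)=\sum_{a\in K}q(a,B)/f(B)$. Otherwise choose $\omega_B$ arbitrarily. At a menu $B$ with $f(B)>0$, the procedure draws $a\in K$ with probability

$$\omega_B(K)\,\frac{u(a)}{u(K)}=\frac{q(a,B)}{f(B)}.$$

By (3) and downward induction, the procedure reaches each $B$ with probability $f(B)$. It therefore reaches $B$ and draws $a$ there with probability $q(a,B)$. By (2), $p_\omega=p$. ∎

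### B.3 Attainable probabilities

**Proof of Theorem 2.** *The interval.* Fix $a$ and a selection rule $\omega$, and follow the cluster $K$ that contains $a$. Deleting an item of another cluster leaves $K$ unchanged. Since $X$ is finite, $K$ is eventually selected. Given the whole history up to that selection, the item $x\in K$ is drawn with probability $u(x)/u(K)$. If $x\ne a$, the new cluster of $a$ is its cluster in $K\setminus\{x\}$.

The steps at which the cluster of $a$ is selected thus form a descent of $a$. In particular, the law of $(K_a,D_a)$ does not depend on $\omega$. In every realization,

$$K_a\subseteq B_a\subseteq X\setminus D_a.$$

By (2) and Theorem 1, every $p\in\mathcal R(G,u)$ has $p(a,A)$ in the stated interval.

If $\omega$ selects the cluster of $a$ only when it is the sole cluster, then $B_a=K_a$. If $\omega$ always selects the cluster of $a$ while $a$ remains, then $B_a=X\setminus D_a$. These two rules attain the respective endpoints for all $A\ni a$. Convexity of $\mathcal R(G,u)$ gives the values in between.

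*The left endpoint.* We may compute it with the rule $\omega_B(K)=u(K)/u(B)$, which samples without replacement in proportion to $u$. The same ranking is obtained from independent exponential variables $T_x$ with rates $u(x)$, by placing smaller values first.

Let $T_A=\min_{x\in A}T_x$. Just before the first draw from $A$, the remaining set is

$$B=A\cup\{x\notin A:T_x>T_A\}.$$

The item attaining $T_A$ is $a$ with probability $u(a)/u(A)$. Its identity is independent of $(T_A,(T_x)_{x\notin A})$, and hence of $B$. Now $A\subseteq K_a$ holds exactly when $a$ attains $T_A$ and $A$ is not split in $B$. So

$$\mathbb P(A\subseteq K_a)=(1-s(A))\,\ell_u(a,A).$$

Maximizing the relative shortfall over $a$ and $A$ gives the formula for $\Lambda(G,u)$. ∎

Since $T_A$ is exponential with rate $u(A)$, the proof also gives

$$s(A)=\int_0^\infty u(A)\,e^{-u(A)t}\ \mathbb P(A\text{ is split in }A\cup V_t)\,dt,\tag{4}$$

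where $V_t$ contains each $x\notin A$ independently with probability $e^{-u(x)t}$.

**Proof of Corollary 1.** In a complete graph no menu is ever split. If $a$ and $b$ are not adjacent, then with positive probability they are the last two items drawn, and $ab$ is then split. This proves part 1.

For part 2, let $a$ have $d'\le d$ neighbors, and let $b\neq a$ be a non-neighbor. If all neighbors of $a$ are drawn before both $a$ and $b$, then $ab$ is split. This has probability $\binom{d'+2}{2}^{-1}\ge\binom{d+2}{2}^{-1}$.

In the stated graph, call the $d$ distinguished items hubs. A menu containing a hub is never split. A menu of $k\ge2$ non-hubs is split exactly when all hubs are drawn before all its items. This has probability $\binom{d+k}{k}^{-1}$, which is largest at $k=2$. ∎

### B.4 The rate

From now on $G$ joins the items that share a row or a column. Transposing if necessary, assume $r\le c$.

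Regard the item $(i,j)$ as an edge between row $i$ and column $j$ in a bipartite graph. Two items of a menu lie in the same cluster exactly when they lie in the same component of the bipartite graph formed by that menu.

Let $H(z)$ contain each item independently with probability $z$, and let

$$\varphi_A(z)=\mathbb P\big(A\text{ is split in }A\cup H(z)\big).$$

Adding items can only merge clusters. So if $u\le1$ outside $A$, substituting $z=e^{-t}$ in (4) gives

$$s(A)\le\int_0^1\alpha z^{\alpha-1}\varphi_A(z)\,dz,\qquad\alpha=u(A),\tag{5}$$

with equality if $u=1$ outside $A$.

**Lemma 1.** *For every menu $A$ and every $z\in[0,1]$,*

$$\varphi_A(z)\le\tfrac32\,(|A|-1)\,e^{-z\sqrt n/23}.$$

*Proof.* If all rows met by $A$ lie in one component of $H(z)$, then $A$ is not split. By a union bound, it suffices to show that two given rows are disconnected with probability at most $\frac32e^{-z\sqrt n/23}$.

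Put $z_0=9/\sqrt n$. Since $\ln(3/2)>9/23$, this bound exceeds one when $z<z_0$. Assume therefore that $z_0\le z\le1$.

We first consider $H(z_0)$. Fix a set $I$ of rows with $r/3\le|I|\le2r/3$, and let $y=rz_0/3=3\sqrt{r/c}\le3$. A given column has neighbors both inside and outside $I$ with probability at least $(1-e^{-y})^2$. Columns are independent, so the probability that no column does is at most $e^{-c\,h(y)}$, where

$$h(y)=-\ln\big(1-(1-e^{-y})^2\big)=y-\ln(2-e^{-y}).$$

We have $h(0)=0$ and, on $[0,3]$,

$$h'(y)=\frac{2(1-e^{-y})}{2-e^{-y}}\ge1-e^{-y}\ge\frac y4.$$

Thus $c\,h(y)\ge cy^2/8=9r/8$. Up to complementation there are at most $2^{r-1}$ sets $I$, and

$$2^{r-1}e^{-9r/8}\le2e^{-9/4}<\tfrac14.$$

So with probability at least $3/4$, every such $I$ is joined through a column to a row outside it.

On this event some component contains $L>2r/3$ rows. Otherwise we could form a set $I$ with no such column, either from one component with at least $r/3$ rows or by accumulating smaller components until $r/3$ rows are reached. Since $L\ge(2r+1)/3$, we have $L(L-1)\ge\frac49r(r-1)$. By symmetry among rows, two given rows are connected in $H(z_0)$ with probability at least $\frac34\cdot\frac49=\frac13$.

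Finally, let $j=\lfloor z/z_0\rfloor$. The union of $j$ independent copies of $H(z_0)$ is distributed as $H(z')$, where $z'=1-(1-z_0)^j\le z$. The two rows are therefore disconnected in $H(z)$ with probability at most

$$(2/3)^j\le\tfrac32\,(2/3)^{z\sqrt n/9}\le\tfrac32\,e^{-z\sqrt n/23}.\qquad∎$$

**Lemma 2.** *Suppose $1/\rho\le u\le1$, and let $\beta>0$. There is a constant $C(\rho,\beta)$, independent of $r$ and $c$, such that $s(A)\le C(\rho,\beta)\,n^{-\beta/2}$ whenever $u(A)\ge\beta$.*

*Proof.* Write $\alpha=u(A)$ and $N=\sqrt n/23$. Then $\beta\le\alpha\le n$ and $|A|\le\rho\alpha$. By (5) and Lemma 1,

$$s(A)\le\tfrac32\rho\int_0^1\alpha^2z^{\alpha-1}e^{-Nz}\,dz.$$

For $z\le1/2$ we have $\alpha^2z^{\alpha-1}\le\alpha^22^{\beta-\alpha}z^{\beta-1}\le2^{\beta+1}z^{\beta-1}$, because $\alpha^22^{-\alpha}\le2$. The integral over $[1/2,1]$ is at most $\alpha e^{-N/2}$. Hence

$$s(A)\le\tfrac32\rho\,\big(2^{\beta+1}\Gamma(\beta)\,N^{-\beta}+n\,e^{-N/2}\big),$$

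which is at most a constant times $n^{-\beta/2}$. ∎

**Proof of Theorem 3.** *Part 1.* Scale the shares to weights $u$ with maximum one. By Proposition 1, $p\in\mathcal R(G,u)$. Singletons are never split, and every other menu has $u(A)\ge2/\rho$. Apply Theorem 2 and Lemma 2 with $\beta=2/\rho$.

*Part 2.* Give $a=(1,1)$ and $b=(2,2)$ weight $1/\rho$, and all other items weight one. The menu $ab$ is split in $ab\cup H(z)$ unless $H(z)$ has a path from row 1 or column 1 to row 2 or column 2.

Put $w=nz^2$. The expected numbers of such paths are at most:

- $w^k/r$ for paths of length $2k$ between the two rows, for each $k\ge1$;
- $w^k/c$ for paths of length $2k$ between the two columns, for each $k\ge1$;
- $zw^k$ for paths of length $2k+1$, for each $k\ge0$ and each of the two row–column combinations.

If $z\le1/(3\sqrt n)$, then $w\le1/9$ and $z\le1/6$. The total is then at most

$$\Big(\frac1r+\frac1c\Big)\frac18+2\cdot\frac16\cdot\frac98\le\frac12.$$

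So $\varphi_{ab}(z)\ge1/2$ in this range. Equality holds in (5), with $\alpha=2/\rho$, and therefore

$$s(ab)\ge\tfrac12\,(3\sqrt n)^{-2/\rho}\ge\tfrac1{18}\,n^{-1/\rho}.$$

Theorem 2 provides a choice in $\mathcal R(G,u)$ with at least this gap. It is cross-categorized by Proposition 1. ∎

### B.5 The constant

For $t>0$, let $\eta(t)$ be the smallest solution in $[0,1]$ of $\eta=e^{-t(1-\eta)}$. It equals one for $t\le1$, and it decreases continuously to zero on $[1,\infty)$. We use the following two-type case of the results of Bollobás, Janson and Riordan (2007, Sections 3.1 and 9).

> **Giant component theorem.** Fix $t>0$ and let $r=c=m\to\infty$. The fraction of rows and the fraction of columns in the largest component of $H(t/m)$ both converge in probability to $1-\eta(t)$. The number of vertices in the second largest component, divided by $m$, converges in probability to zero.

**Proof of Theorem 4.** Take $u=1$. By Proposition 1 and Theorem 2, the largest gap is $\max_As(A)$. Singletons and pairs in a common row or column have $s(A)=0$. By Lemma 2 with $\beta=3$, menus with at least three items have $s(A)=O(n^{-3/2})$, uniformly.

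By symmetry, all remaining menus have the same splitting probability as $ab$, where $a=(1,1)$ and $b=(2,2)$. It remains to show that $n\,s(ab)\to16\zeta(3)-17$. Equality in (5) gives

$$n\,s(ab)=\int_0^m2t\,\varphi_{ab}(t/m)\,dt.\tag{6}$$

Fix $t$. The law of $H(t/m)$ is invariant under permutations of rows and of columns. We may therefore generate the graph first, and then choose the two rows and two columns of $a$ and $b$ uniformly without replacement.

By the giant component theorem, these four vertices belong to the largest component asymptotically independently, each with probability $1-\eta(t)$. The probability that two of them share any other component tends to zero. So, up to an event of vanishing probability, $a$ and $b$ lie in one cluster exactly when each has an endpoint in the largest component. Hence

$$\varphi_{ab}(t/m)\to1-F(t),\qquad F(t)=\big(1-\eta(t)^2\big)^2.$$

By Lemma 1, the integrand in (6) is at most $3te^{-t/23}$. The function $F$ is a continuous distribution function that vanishes on $[0,1]$. Dominated convergence and Fubini's theorem give

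$$\lim_{m\to\infty}n\,s(ab)=\int_0^\infty2t\,(1-F(t))\,dt=\int_1^\infty t^2\,dF(t).$$

For $t>1$ we have $t=-\ln\eta/(1-\eta)$ and $dF=-4\eta(1-\eta^2)\,d\eta$. Expanding $1/(1-\eta)$ and using $\int_0^1\eta^j\ln^2\eta\,d\eta=2/(j+1)^3$, the limit equals

$$4\int_0^1\frac{(\eta+\eta^2)\ln^2\eta}{1-\eta}\,d\eta=8\sum_{j\ge2}\frac1{j^3}+8\sum_{j\ge3}\frac1{j^3}=16\zeta(3)-17.\qquad∎$$

Applying Theorem 2 to $a$ and to $b$ shows that $p(a,ab)$ ranges exactly between $(1-s(ab))/2$ and $(1+s(ab))/2$. This is the interval stated in the Introduction.

### B.6 Several items per cell

**Proof of Corollary 2.** For a nonempty set $J$ of cells, let $B_J$ be the set of items of $B$ in those cells. Define a positive stochastic choice on the $r\times c$ table of cells by

$$\bar p(Y,J)=p(B\cap Y,B_J)\qquad(Y\in J).$$

This choice is RUM: given a ranking of $X$, rank the cells by their best items in $B$.

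It is also cross-categorized. If $W$ is a class of either partition, then $p(\cdot,B_J)$ and $p(\cdot,B_J\cap W)$ are proportional on $B_J\cap W$ whenever this set is nonempty. Summing within cells gives c-Independence for $\bar p$.

The shares of $\bar p$ are $\rho$-balanced by assumption. Write $A=B_J$, and let $Y$ be the cell of $a$. Theorem 3 gives

$$p(B\cap Y,A)\ge\big(1-C_\rho(rc)^{-1/\rho}\big)\,\frac{p(B\cap Y,B)}{p(A,B)}.\tag{7}$$

A nonempty intersection of two weak categories is a weak category (Sudano, 2024, Proposition 3), so $Y$ is one. Since $A\cap Y=B\cap Y$,

$$\frac{p(a,A)}{p(B\cap Y,A)}=p(a,B\cap Y)=\frac{p(a,B)}{p(B\cap Y,B)}.$$

Multiplying (7) by this common value proves the claim. ∎
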